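# A Short Analysis of Thompson Sampling for Stochastic Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Thompson sampling for stochastic linear partial monitoring with finitely many actions. Tsuchiya, Honda, and Sugiyama (2020) gave a logarithmic bound on its expected pseudo-regret in strongly locally observable games, using a five-part decomposition and more than twenty auxiliary statements. We prove their theorem from three short lemmas. The only result we import is the maximal inequality for nonnegative supermartingales. The key observation is that a posterior sample only has to reach a neighborhood of the true parameter, and this fixed margin already prevents the optimal action from being under-sampled. The same proof reduces the coefficient of $\log T$, recovers the Lai–Robbins constant for Gaussian bandits, and allows sub-Gaussian noise.

## 1 Introduction

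Partial monitoring (PM) models repeated decisions in which the learner sees an indirect signal in place of the loss (Rustichini, 1999). Bandit problems and dynamic pricing are standard examples. For finite stochastic games, Bartók et al. (2011) determined the possible minimax rates, and Komiyama et al. (2015) determined the optimal problem-dependent rate. Kirschner et al. (2020) studied a linear version of the model.

Thompson sampling (TS; Thompson, 1933) draws a parameter from the posterior and acts as if it were true. Vanchinathan et al. (2014) applied it to PM without a regret guarantee. For linear bandits, the standard frequentist analyses inflate the posterior covariance (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). Tsuchiya et al. (2020) analyzed the uninflated algorithm, called TSPM-Gaussian, in linear PM. Their main result, Theorem 3, states that under strong local observability and for sufficiently large $T$,

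$$
\mathbb E[\mathrm{Reg}(T)]=\mathrm O\!\left(\frac{AN^2M\max_i\Delta_i}{\Lambda^2}\log T\right), \tag{1}
$$

in the notation of Section 2. Their proof combines an auxiliary point near the posterior mode, a perturbation analysis of quadratic forms, and an exit-time theorem. We know of no other proof of (1).

Our goal is a short, self-contained proof of this theorem. We follow the plan that Kaufmann et al. (2012) used for Bernoulli bandits: show that the optimal action is taken often enough, and then count the suboptimal selections. The first step is the long part of their analysis. Here it takes two paragraphs, although all actions share one posterior.

The closest recent argument for that step is due to Wang (2026), who studies a different, profile-likelihood sampler. Wang bounds the selection probability of the optimal arm from below by applying the law of the iterated logarithm to all arms, and obtains almost-sure regret bounds for structured bandits. A bound in expectation must also pay for the rare histories with large estimation error. Section 4.2 explains how we do so.

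## 2 Preliminaries

A linear PM game has $N\ge2$ actions. Action $i\in[N]$ has a known loss vector $L_i\in\mathbb R^M$ and a known signal matrix $S_i\in\mathbb R^{A\times M}$. The parameter $p^*\in\mathbb R^M$ is unknown. In round $t$, the learner takes an action $i(t)$ and observes

$$
y(t)=S_{i(t)}p^*+\epsilon_t .
$$

Let $\mathcal F_t$ be the history before round $t$. The setting of (1) has independent noise $\epsilon_t\sim\mathcal N(0,I_A)$. We need only the weaker condition

$$
\mathbb E\big[e^{w^\top\epsilon_t}\mid\mathcal F_t,\,i(t)\big]\le e^{\|w\|^2/2}\qquad\text{for all }w\in\mathbb R^A. \tag{2}
$$

Action $1$ is the unique optimal action, so $\Delta_i=(L_i-L_1)^\top p^*>0$ for $i\ne1$. Let $N_i(t)$ count the selections of action $i$ before round $t$. The pseudo-regret is $\mathrm{Reg}(T)=\sum_{i\neq1}\Delta_iN_i(T+1)$.

**Definition 1** (Strong local observability). A game is *strongly locally observable* if $L_i-L_j\in\operatorname{Im}S_i^\top+\operatorname{Im}S_j^\top$ for all $i,j\in[N]$.

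We use this condition only for pairs containing action $1$. For each $i\ne1$, fix any $z_{1,i}=(u_i,v_i)\in\mathbb R^A\times\mathbb R^A$ with

$$
L_1-L_i=S_1^\top u_i+S_i^\top v_i, \tag{3}
$$

and put $\Lambda_i=\Delta_i/\|z_{1,i}\|$ and $\Lambda=\min_{i\ne1}\Lambda_i$.

**Notation.** We write $\|x\|$ for the Euclidean norm, $\|x\|_B=\sqrt{x^\top Bx}$, $\preceq$ for the positive semidefinite order, and $\mathbf 1[\cdot]$ for an indicator. In the appendices, implicit constants may depend on the game, on $p^*$, and on the parameters of the algorithm, but not on time.

## 3 Thompson Sampling for Linear Partial Monitoring

Fix a prior precision $\lambda>0$, and define

$$
B_t=\lambda I_M+\sum_{i=1}^NN_i(t)S_i^\top S_i,\qquad
\hat p_t=B_t^{-1}\sum_{s<t}S_{i(s)}^\top y(s),\qquad
\tilde p_t=\hat p_t+B_t^{-1/2}\eta_t,
$$

where $\eta_t\sim\mathcal N(0,I_M)$ is independent of $\mathcal F_t$. Under Gaussian noise, $\tilde p_t$ is an exact posterior sample.

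TSPM-Gaussian takes prescribed actions in the first $t_0\ge0$ rounds. In every later round it takes

$$
i(t)\in\operatorname*{arg\,min}_{i\in[N]}L_i^\top\tilde p_t .
$$

The initialization of Tsuchiya et al. (2020), which takes every action $n$ times, corresponds to $t_0=nN$. Leaving these rounds out of the horizon shifts $T$ by a constant and does not affect the bounds below.

## 4 Theoretical Analysis

This section states the regret bound and explains the idea of its proof.

### 4.1 Regret Upper Bound

**Theorem 1** (Regret upper bound). *Consider a linear PM game satisfying (2), with $\Delta_i>0$ for all $i\ne1$. Assume strong local observability, or only (3). Then, for every $\lambda>0$ and $t_0\ge0$, TSPM-Gaussian satisfies*

$$
\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\le\sum_{i\ne1}\frac{2\|v_i\|^2}{\Delta_i}. \tag{4}
$$

*In particular, for all sufficiently large $T$,*

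$$
\mathbb E[\mathrm{Reg}(T)]\le\frac{2N\max_i\Delta_i}{\Lambda^2}\log T. \tag{5}
$$

Appendices A and B contain the complete proof. Bound (5) implies (1) and improves its order by the factor $ANM$.

*Remark.* A finite-armed linear bandit has $S_i=L_i^\top$, so we can take $(u_i,v_i)=(1,-1)$. The right side of (4) is then $\sum_{i\ne1}2/\Delta_i$. For independent Gaussian arms, this is the lower-bound constant of Lai and Robbins (1985).

### 4.2 Technical Difficulties of the Analysis

The difficulty is that misleading observations can keep TS away from the optimal action for a long time. Informally, an error $\|\hat p_t-p^*\|_{B_t}\approx x$ has probability about $e^{-x^2/2}$, and the sampler needs about $e^{x^2/2}$ attempts to cross that distance. This suggests a waiting time with a tail of order $1/t$, which is not summable.

However, action $1$ is optimal on a whole neighborhood of $p^*$, so the sampler can stop a fixed distance short. For a small constant $r>0$, we use the identity

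$$
e^{-(a_t\pm r)^2/2}=e^{-r^2/2}\,\frac{e^{\mp ra_t}}{t},\qquad\text{where }a_t=\sqrt{2\log t}. \tag{6}
$$

The factor $e^{ra_t}$ grows faster than every power of $\log t$. The upper sign makes the probabilities of errors above $a_t+r$ summable. For smaller errors, the sampler needs to travel only $a_t-r$, and the lower sign gives far more than $\log^2t$ selections of action $1$ in $t$ rounds. This argument replaces the exit-time and perturbation analyses, and it does not use observability.

Several ingredients have earlier sources. Lemma 2 combines the method of mixtures (Robbins and Siegmund, 1970; Abbasi-Yadkori et al., 2011) with peeling over the action counts (Magureanu et al., 2014). Related bounds appear in Lattimore and Szepesvári (2017) and Tirinzoni et al. (2020). Tsuchiya et al. (2020) already use a supermartingale for the Mahalanobis distance, apply Cauchy–Schwarz to (3), and integrate the posterior over a small ball on which action $1$ is optimal. Their ball is Euclidean, whereas ours is taken in the norm $\|\cdot\|_{B_t}$.

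*Remark.* This choice of norm also avoids their Lemma 13, which does not hold as stated. For $Q\succ0$ and $0<\epsilon<\|a\|/3$, that lemma asserts

$$
\min_{\|x\|\le2\epsilon}\ \max_{\|x'\|\le\epsilon}\|a+x+x'\|_Q^2=\min_{\|x\|\le\epsilon}\|a+x\|_Q^2 .
$$

For $Q=\operatorname{diag}(1,100)$, $a=(4,0)$, and $\epsilon=1$, the left side is at least $100$ and the right side is $9$. Theorem 1 shows that their regret bound is nevertheless correct.

## 5 Conclusion and Discussion

We derived the logarithmic regret of TSPM-Gaussian from a tail bound, a counting argument, and a lower bound on the selections of the optimal action. The proof also answers two questions of Tsuchiya et al. (2020): the regret before convergence is of lower order, and the analysis extends to noise satisfying (2).

As in (1), the horizon beyond which (5) holds depends on the instance. The value implicit in our proof can be very large, and we make no minimax claim. We also do not treat the samplers restricted to the probability simplex that Tsuchiya et al. proposed for discrete games, which lie outside their theorem as well.

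## A Preliminaries for Regret Analysis

This appendix bounds the sampling noise $\eta_t$ and the largest estimation error up to round $t$,

$$
D_t=\max_{s\le t}\|\hat p_s-p^*\|_{B_s}.
$$

We use the inequality of Ville (1939): a nonnegative supermartingale $(W_s)_{s\ge1}$ satisfies $\mathbb P\{\sup_sW_s\ge y\}\le\mathbb E[W_1]/y$ for every $y>0$.

**Lemma 2** (Tail bound). *For all $t\ge1$ and $x>0$, both $\mathbb P\{D_t>x\}$ and $\mathbb P\{\|\eta_t\|>x\}$ are at most*

$$
h_t(x)=e^{(1+\lambda\|p^*\|^2)/2}\,(2+\log_2t)^N\,(1+2x^2)^{M/2}\,e^{-x^2/2}.
$$

*Proof.* Let

$$
\xi_s=B_s(\hat p_s-p^*)=-\lambda p^*+\sum_{k<s}S_{i(k)}^\top\epsilon_k .
$$

For fixed $\mu\in\mathbb R^M$, condition (2) with $w=S_{i(s)}\mu$ shows that $\exp(\mu^\top\xi_s-\|\mu\|_{B_s}^2/2)$ is a supermartingale. Its initial value is $\exp(-\lambda\mu^\top p^*-\lambda\|\mu\|^2/2)\le e^{\lambda\|p^*\|^2/2}$. For a deterministic $V\succ0$, averaging over $\mu\sim\mathcal N(0,V^{-1})$ gives the supermartingale

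$$
W_s^V=\sqrt{\frac{\det V}{\det(B_s+V)}}\,\exp\Big(\tfrac12\|\xi_s\|^2_{(B_s+V)^{-1}}\Big),\qquad W_1^V\le e^{\lambda\|p^*\|^2/2}.
$$

Let $\mathcal V$ consist of the matrices $x^{-2}(\lambda I_M+\sum_in_iS_i^\top S_i)$ with all $n_i\in\{0,1,2,4,8,\dots\}\cap[0,t]$. Then $|\mathcal V|\le(2+\log_2t)^N$.

Suppose that $D_t>x$, so that $\|\xi_s\|_{B_s^{-1}}>x$ for some $s\le t$. Rounding every $N_i(s)$ down to the grid gives $V\in\mathcal V$ with $B_s/2\preceq x^2V\preceq B_s$. Hence $B_s+V\preceq(1+2x^2)V$ and $B_s+V\preceq(1+x^{-2})B_s$, which imply

$$
W_s^V\ge(1+2x^2)^{-M/2}\exp\Big(\frac{x^2}{2(1+x^{-2})}\Big)\ge(1+2x^2)^{-M/2}e^{(x^2-1)/2}.
$$

Ville's inequality and a union bound over $\mathcal V$ prove the claim for $D_t$. The claim for $\eta_t$ follows from Markov's inequality and

$$
\mathbb E\exp\Big(\frac{\|\eta_t\|^2}{2(1+x^{-2})}\Big)=(1+x^2)^{M/2}. \qquad\square
$$

## B Regret Analysis of TSPM-Gaussian

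This appendix proves Theorem 1. Recall that $a_t=\sqrt{2\log t}$, and set

$$
r=\frac{\sqrt\lambda}{5}\min_{i\ne1}\frac{\Delta_i}{\|L_i-L_1\|}>0 .
$$

Since $B_t\succeq\lambda I_M$, every $p$ with $\|p-p^*\|_{B_t}\le4r$ satisfies $(L_i-L_1)^\top p\ge\Delta_i/5>0$ for all $i\ne1$. Thus, for $t>t_0$,

$$
\|\tilde p_t-p^*\|_{B_t}\le4r\quad\Longrightarrow\quad i(t)=1. \tag{7}
$$

### B.1 Regret Decomposition

Define the events

$$
\mathcal A(t)=\{D_t\le a_t+r,\ \|\eta_t\|\le a_t+r\},\qquad\mathcal B(t)=\{N_1(t)\ge\log^2t\}.
$$

For $i\neq1$ we have

$$
N_i(T+1)\le\underbrace{\sum_{t=1}^T\mathbf 1[i(t)=i,\,\mathcal A(t),\,\mathcal B(t)]}_{\text{(A)}}+\underbrace{\sum_{t=1}^\infty\mathbf 1[\mathcal A(t),\,\mathcal B^c(t)]}_{\text{(B)}}+\sum_{t=1}^\infty\mathbf 1[\mathcal A^c(t)].
$$

The last sum has finite expectation, because Lemma 2 and (6) give

$$
\mathbb P\{\mathcal A^c(t)\}\le2h_t(a_t+r)=\mathrm O\Big(\frac{(\log t)^{N+M/2}}{t\,e^{ra_t}}\Big)=\mathrm O\Big(\frac1{t\log^2t}\Big).
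$$

Lemma 3 below bounds the expectation of (A), and Lemma 4 shows that (B) has finite expectation. Multiplying by $\Delta_i$ and summing over $i\ne1$ gives (4). Since $\|v_i\|\le\|z_{1,i}\|\le\Delta_i/\Lambda$, the right side of (4) is at most $2(N-1)\max_i\Delta_i/\Lambda^2$. This is strictly smaller than the coefficient in (5), so (5) follows.

### B.2 Analysis for Case (A)

**Lemma 3.** *For every $i\ne1$,*

$$
\limsup_{T\to\infty}\frac1{\log T}\sum_{t=1}^T\mathbb P\{i(t)=i,\,\mathcal A(t),\,\mathcal B(t)\}\le\frac{2\|v_i\|^2}{\Delta_i^2}.
$$

*Proof.* Fix $\delta\in(0,1)$. Choose a deterministic integer $t_\delta>t_0$ such that $2\|u_i\|(a_t+r)/\log t\le\delta\Delta_i$ for all $t>t_\delta$.

Consider a round $t\in(t_\delta,T]$ counted in (A) with $N_i(t)\ge1$. Put $X_t=\|\tilde p_t-p^*\|_{B_t}\le D_t+\|\eta_t\|$. Then

$$
\begin{aligned}
\Delta_i&\le(L_1-L_i)^\top(\tilde p_t-p^*)&&(\text{since }i(t)=i)\\
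&\le\|u_i\|\,\|S_1(\tilde p_t-p^*)\|+\|v_i\|\,\|S_i(\tilde p_t-p^*)\|&&(\text{by (3)})\\
&\le\frac{\|u_i\|X_t}{\sqrt{N_1(t)}}+\frac{\|v_i\|X_t}{\sqrt{N_i(t)}}&&(\text{since }B_t\succeq N_k(t)S_k^\top S_k\text{ for all }k)\\
&\le\delta\Delta_i+\frac{\|v_i\|(D_T+a_T+r)}{\sqrt{N_i(t)}}&&(\text{by }\mathcal A(t),\ \mathcal B(t),\text{ and }t_\delta<t\le T).
\end{aligned}
$$

Therefore

$$
N_i(t)\le n_T:=\frac{\|v_i\|^2(D_T+a_T+r)^2}{(1-\delta)^2\Delta_i^2},
$$

which also holds when $N_i(t)=0$. Each selection of action $i$ raises its count by one, so (A) is at most $t_\delta+n_T+1$ on every sample path.

By Lemma 2, $\mathbb P\{D_T^2>y\}\le K_Te^{-y/4}$ for all $y>0$, where $1\le K_T=\mathrm O(\log^NT)$. Hence

$$
\mathbb E[D_T^2]\le\int_0^\infty\min\{1,K_Te^{-y/4}\}\,\mathrm dy=4\log K_T+4=\mathrm o(\log T).
$$

By Cauchy–Schwarz, $\mathbb E[(D_T+a_T+r)^2]=(2+\mathrm o(1))\log T$. Substituting this into $\mathbb E[n_T]$ and letting $\delta\downarrow0$ proves the lemma. $\square$

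### B.3 Analysis for Case (B)

**Lemma 4.** $\displaystyle\sum_{t=1}^\infty\mathbb P\{\mathcal A(t),\,\mathcal B^c(t)\}<\infty.$

*Proof.* Fix $t>t_0+1$ with $a_t\ge2r$. For $t_0<s<t$, let $P_s=\mathbb P\{i(s)=1\mid\mathcal F_s\}$. Given $\mathcal F_s$, the vector $B_s^{1/2}(\tilde p_s-p^*)$ has law $\mathcal N(m_s,I_M)$, where $m_s=B_s^{1/2}(\hat p_s-p^*)$.

Suppose that $\|m_s\|\le a_t+r$, which is an $\mathcal F_s$-measurable condition. Let $c$ be the point of the ball $\{w:\|w\|\le3r\}$ closest to $m_s$, so that $\|c-m_s\|\le a_t-2r$. Every $w$ with $\|w-c\|\le r$ then satisfies

$$
\|w\|\le4r\qquad\text{and}\qquad\|w-m_s\|\le a_t-r .
$$

By (7), each such $w$ leads to action $1$. Integrating the Gaussian density over these $w$ gives

$$
P_s\ge q_t:=\kappa\,e^{-(a_t-r)^2/2},\qquad\text{where }\kappa=(2\pi)^{-M/2}\operatorname{Vol}\{w:\|w\|\le r\}>0. \tag{8}
$$

On $\mathcal A(t)$ we have $\|m_s\|\le D_t\le a_t+r$, so (8) holds for all $t_0<s<t$.

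Next, on every history,

$$
\mathbb E\big[e^{-\mathbf 1[i(s)=1]}\mid\mathcal F_s\big]=1-(1-e^{-1})P_s\le e^{-P_s/2}.
$$

Successive conditioning therefore gives

$$
\mathbb E\exp\Big(\sum_{t_0<s<t}\big(P_s/2-\mathbf 1[i(s)=1]\big)\Big)\le1 .
$$

On $\mathcal A(t)\cap\mathcal B^c(t)$, the exponent is at least $(t-t_0-1)q_t/2-\log^2t$. By Markov's inequality,

$$
\mathbb P\{\mathcal A(t),\,\mathcal B^c(t)\}\le\exp\Big(\log^2t-\frac{(t-t_0-1)\,q_t}{2}\Big).
$$

By (6), $tq_t=\kappa e^{-r^2/2}e^{ra_t}$ grows faster than every power of $\log t$. The right side is thus $\mathrm O(t^{-2})$, which is summable. This proves the lemma and completes the proof of Theorem 1. $\square$
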